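# The Number of Integer Variables in Exact Formulations of 2D Protein Folding Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr, Hart and Newman conjectured that their linear program for HP folding on the square lattice becomes exact once the positions of the odd elements are required to be integral. We prove this, and then ask how few integer variables any formulation can have. For a string of length $n$, we consider mixed-integer linear formulations that are exact for all non-negative pairwise contact energies. Among those of polynomial size, the minimum number of integer variables is $\Theta(n\log\log n/\log n)$. More generally, with $M$ inequalities it is $\Theta(n\log\log M/\log M)$, for every $M$ between a fixed power of $n$ and $2^{\sqrt n}$. The upper bound uses binary variables and also holds for the integer hull of every HP string. The lower bound allows unbounded integer variables.

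## 1 Introduction

We study integer programs for protein folding in Dill's Hydrophobic-Hydrophilic (HP) model [9]. A protein is a string of 1's (hydrophobic) and 0's (hydrophilic), and a *folding* lays it out as a self-avoiding walk on the square lattice. Two elements form a *contact* if they are lattice neighbors but are not consecutive on the string. The goal is to maximize the number of contacts between 1's.

Carr, Hart and Newman [5] model this problem with a binary variable for each element and each lattice point. They observed experimentally that integrality need only be enforced for the odd elements, and conjectured that this always holds. They also define the integrality gap with respect to all non-negative cost functions. Together these suggest a question. *If we may redesign the program freely, keeping it small and exact for all such costs, how many variables must remain integer?*

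Two known facts suggest very different answers. Encoding the direction of each step takes about $2n$ bits [2], and specifying only the odd elements still takes $\Theta(n)$ bits. On the other hand, Fu and Wang [11] solve the 2D problem in time $2^{O(\sqrt n\log n)}$ using separators, so one might hope for about $\sqrt n$ integer variables. Neither is the right order.

Let $P(S)$ be the integer hull of the basic program of [5] for a string $S$. Let $K_n$ be the convex hull of the sets of contacts that a string of length $n$ can form simultaneously. Precise definitions are in Section 2.2.

**Theorem 1** *There is a constant $C$ such that the following hold for all large $n$ and all $M$ with $n^C\le M\le 2^{\sqrt n}$.*

*(a) The polytope $K_n$, and $P(S)$ for every $S\in\{0,1\}^n$, has a formulation with at most $M$ inequalities and $O(n\log\log M/\log M)$ integer variables, all binary. It can be constructed in time polynomial in $M$.*

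*(b) Every formulation of $K_n$ or of $P(1^n)$ with at most $M$ inequalities has $\Omega(n\log\log M/\log M)$ integer variables.*

Lower bounds on the number of integer variables were first proved for matchings by Hildebrand, Weismantel and Zenklusen [12]. Cevallos, Weltge and Zenklusen [6] proved $\Omega(n/\log n)$ for small formulations of matchings, cuts and tours in the complete graph. Schade, Sinha and Weltge [16] proved $\Omega(n/\log^2 n)$ for certain stable set and knapsack instances.

The last two papers convert a formulation with $k$ integer variables into an approximate linear program that is larger by a factor exponential in $k$. Their method therefore cannot give more than the logarithm of the size of an exact linear program. For our problem, separators make this logarithm $O(\sqrt n\log n)$. To pass this barrier, we prove that many small independent problems cannot share their integer variables, up to a constant factor.

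**Overview** In Section 2, we define formulations and prove the conjecture of [5]. In Section 3, we construct the formulation of Theorem 1(a). In Section 4.1, we give a lower bound for products of cut polytopes. In Section 4.2, we obtain such a product from a face of $K_n$ and deduce Theorem 1(b). Section 5 discusses the limits of these results. The longer proofs are in the Appendix.

## 2 Mixed-Integer Formulations

### 2.1 Notation

The elements of the string are $1,\dots,n$, and element 1 is fixed at the origin. All foldings then lie in the box $V=\{-n,\dots,n\}^2$. We write $v\sim w$ for adjacent lattice points. Following [5], $H_{\mathcal O}$ and $H_{\mathcal E}$ are the sets of 1's in odd and even positions. The variable $x_{iv}$ places element $i$ on point $v$, and $h_{(iv)(jw)}$ marks a contact between $i\in H_{\mathcal O}$ on $v$ and $j\in H_{\mathcal E}$ on $w$.

### 2.2 Polytopes and Formulations

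The polytope $P(S)$ is the convex hull of the 0-1 vectors $(x,h)$ in which $x$ describes a folding and $h$ marks a subset of its contacts between 1's. These are the integer solutions of the program IP$_1$ of [5].

The *contact polytope* $K_n$ is the image of $P(1^n)$ under
$$y_{ij}=\sum_{v\sim w}h_{(iv)(jw)}.$$
Each vertex marks a subset of the contacts of some folding. Maximizing $\sum c_{ij}y_{ij}$ over $K_n$ is the folding problem with contact energies $c_{ij}\ge0$. In the HP model, $c_{ij}=1$ if both elements are 1's, and $c_{ij}=0$ otherwise.

As in [6], a *formulation* of a polytope $P$ consists of a polyhedron $Q$ and affine maps $\pi,\zeta$ such that
$$P=\operatorname{conv}\{\pi(\xi):\ \xi\in Q,\ \zeta(\xi)\in\mathbb Z^k\}.$$
It has $k$ *integer variables*. Its *size* is the number of inequalities defining $Q$; equations are not counted. A formulation of $P$ gives one with the same parameters for any face of $P$ (add an equation) and for any affine image of $P$.

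Suppose a model has a mixed-integer solution for every folding and returns the correct optimum for all $c\ge0$. Since $K_n$ is down-closed, adding variables $0\le y\le\pi(\xi)$ turns it into a formulation of $K_n$. This adds only $O(n^2)$ inequalities, so our lower bound covers all such models.

### 2.3 Integrality of the Odd Variables

In this section, $i,v$ are odd and $j,w$ are even. The program LP$_2$ of [5] has a variable $E^\pm_{ivw}$ for placing $i$ on $v$ and $i\pm1$ on $w$, and a contact variable $h_{vw}$ for each edge. All variables lie in $[0,1]$. Each element has total assignment 1, and each point receives at most 1. The objective is to maximize $\sum h_{vw}$ subject to these conditions and
$$\sum_{w\sim v}E^\pm_{ivw}=x_{iv},\qquad \sum_{v\sim w}E^\pm_{ivw}=x_{i\pm1,w},\tag{1}$$
$$h_{vw}\le\sum_{i\in H_{\mathcal O}}(x_{iv}-E^-_{ivw}-E^+_{ivw}),\qquad h_{vw}\le\sum_{j\in H_{\mathcal E}}(x_{jw}-E^-_{j+1,vw}-E^+_{j-1,vw}).\tag{2}$$
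Terms and equations that refer to nonexistent elements are omitted. The printed program imposes the assignment constraints and (1) only on the 1's. We impose them on all elements, as Lemma 4 of [5] requires.

**Lemma 1** *Any solution of LP$_2$ whose odd variables $x_{iv}$ are integral can be rounded in polynomial time to an integral solution of at least the same value.*

**Proof:** Let odd element $i$ lie on $p(i)$. By (1), $E^\pm_{ivw}=0$ for $v\ne p(i)$. Hence $x_{i\pm1,w}$ equals $E^\pm_{i,p(i),w}$ if $w\sim p(i)$, and is 0 otherwise.

If $v$ holds no 1, then (2) gives $h_{vw}=0$. If $v$ holds $i\in H_{\mathcal O}$, it gives $h_{vw}\le\sum_{j\in H_{\mathcal E},\,j\ne i\pm1}x_{jw}$. So the objective is at most $\sum_{j\in H_{\mathcal E}}\sum_w\gamma_{jw}x_{jw}$, where $\gamma_{jw}$ counts the $i\in H_{\mathcal O}$ with $i\neq j\pm1$ and $p(i)\sim w$.

The even variables form a fractional bipartite matching that covers all even elements. Its support therefore contains an integral matching that covers them and has at least the same $\gamma$-weight. This matching completes $p$ to a folding, and its weight is the number of contacts between 1's. □

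Applied to an optimal solution, Lemma 1 proves the conjecture.

## 3 A Formulation With Fewer Integer Variables

We divide a folding recursively using planar separators. Binary variables specify the upper levels of the recursion, and a linear program handles the lower levels.

### 3.1 States and Moves

Fix a parameter $\lambda$ with $2\le\lambda\le\sqrt n$, and let $L=\lceil\log_2\lambda\rceil$. Cut the string into $N=\lceil n/L\rceil$ *blocks* of at most $L$ consecutive elements. A *run* of a set of blocks is a maximal sequence of consecutive blocks in that set. Fix a Hamiltonian path of the grid $V$, which we call the *snake*.

A *state* is a triple $(I,U,p)$. Here $I$ is a nonempty set of blocks, $U\subseteq V$, and $p$ is a partial placement that includes the first element of each run of $I$. The initial state has all blocks, has $U=V$, and places only element 1. If $|I|=q$, a *move* consists of three steps.

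1. Choose $J\subseteq I$ with $|J|\le3\sqrt q$. Extend $p$ to a placement $p'$ by placing the elements of $J$ and their neighbors on the string. Consecutive placed elements must be adjacent, and the elements of $J$ must occupy distinct points of $U$. Each block of $J$ must begin within distance $qL$ of the first element of its run.
2. Delete the points occupied by $J$ from the snake, and give each remaining piece color 1 or 2. Let $U_c$ be the set of points of $U$ with color $c$.
3. Put each run of $I\setminus J$ into $I_c$ if its first element lies in $U_c$. Every run must be assigned in this way, and we require $|I_1|,|I_2|\le2q/3$.

The *children* of the move are the states $(I_c,U_c,p')$ with $I_c\neq\emptyset$. The move *settles* the elements of $J$. It *records* each contact between a 1 that it settles and a 1 settled by itself or by an ancestor move. A *play* chooses a move at the initial state and, recursively, at every child.

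**Lemma 2** *In every play, the settled positions form a folding, and the recorded contacts are distinct contacts of that folding. Every folding arises from a play that records all its contacts between 1's.*

Lemma 2 is proved in the Appendix.

### 3.2 The Mixed-Integer Program

Given the state, each block of $J$ can be named and placed using $O(L+\log q)$ bits. The coloring takes at most $L|J|+1$ bits. So moves have a code of length
$$b(q)=O\big(\sqrt q\,(L+\log q)\big).\tag{3}$$
Call a state *large* if $q>q_0=(\lambda/L)^2$, and *small* otherwise. Our binary variables encode the moves at large states. This leads to Lemma 3, which is proved in the Appendix.

**Lemma 3** *$P(S)$ has a formulation with $O(nL/\lambda)$ binary variables whose size and construction time are $(n2^\lambda)^{O(1)}$.*

**Proof of Theorem 1(a):** Choose $C\ge1$ so that the size in Lemma 3 is at most $(n2^\lambda)^{C/2}$, and let $\lambda=(\log_2M)/C$. The size is then at most $M$, and $L/\lambda=O(\log\log M/\log M)$. The claim for $K_n$ follows because it is an image of $P(1^n)$. □

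## 4 Lower Bounds

### 4.1 Products of Cut Polytopes

Let $\mathrm{CUT}_s=\operatorname{conv}\{aa^T:a\in\{\pm1\}^s\}$, and let $\mathrm{CUT}_s^t$ be the Cartesian product of $t$ copies.

**Lemma 4** *There is a constant $c>0$ such that for all $s\ge1/c$ and $t\ge1$, every formulation of $\mathrm{CUT}_s^t$ of size at most $e^{cs}$ has at least $cst$ integer variables.*

The product has a linear description of size $t2^s$, so the dependence on $t$ cannot come from a lower bound for linear programs. The proof, which is in the Appendix, summarizes the $k$ integer variables by a message of entropy $O(k)$. If $k$ is much less than $st$, the message says little about a typical factor. We then construct points of $Q$ that violate the valid inequalities $b^TXb\ge0$ of that factor by more than LP duality permits.

Several ideas are borrowed. The parity argument in Step 1 is the one behind Doignon's theorem and the midpoint lemma of [14]. Dividing information among independent coordinates is standard in communication complexity [3]. Fawzi [10] studied the same inequalities for linear programs, using real hypercontractivity and a union bound over facets. Imaginary noise is applied to bilinear forms of densities, as in our Step 4, by Chang, Li, Wang and Wang [7].

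### 4.2 Sliding Tracks

We use rotated coordinates. Lattice points are pairs $(X,Y)$ with $X\equiv Y\pmod 2$, steps are $(\pm1,\pm1)$, and $X$ is the *column*.

Let $A_0,\dots,A_m$ and $B_0,\dots,B_m$ be disjoint self-avoiding paths, with $m\ge2$. At *step* $X\in\{1,\dots,m\}$, the *positive rung* is the pair $\{A_X,B_{X-1}\}$ and the *negative rung* is $\{A_{X-1},B_X\}$. A rung is *present* if its ends are adjacent.

**Lemma 5** *(a) At two consecutive steps, at most two rungs are present in total.*

*(b) Suppose that each step $X$ has a present rung, of sign $\varepsilon_X$. Let $\sigma(X)=\varepsilon_1+\dots+\varepsilon_X$. Then, after a lattice isometry, $A_X=(X,\sigma(X))$ and $B_X=(X,\sigma(X)+2)$ for $1\le X\le m-1$. In particular, for $2\le X\le m-2$, each path goes straight at index $X$ if and only if $\varepsilon_X=\varepsilon_{X+1}$.*

Contacts can thus force a stack of paths, which we call *tracks*, to share one shape. This shape will carry $s$ bits. Some tracks will also slide along themselves, and each shift will carry $r$ bits. A single contact then reveals the products of one shape bit with $r$ shift bits. Obtaining all pairwise products from a grid follows Aboulker et al. [1]; the sliding saves a factor of $r$ in area.

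**Lemma 6** *Let $r,s,t$ be positive integers such that $r$ divides $s$, $2^r\le s$, and $n\ge200ts^2/r$. Then $\mathrm{CUT}_s^t$ is an affine image of a face of $K_n$.*

Lemmas 5 and 6 are proved in the Appendix.

**Proof of Theorem 1(b):** It suffices to treat $K_n$. With $c$ as in Lemma 4, let
$$s'=\lceil(\ln M)/c\rceil,\qquad r=\lfloor\log_2s'\rfloor,\qquad s=r\lceil s'/r\rceil,\qquad t=\lfloor nr/(200s^2)\rfloor .$$
Then $s'\le s\le2s'$. Since $s^2=O(n)$ and $r\to\infty$, we have $t\ge1$ for large $n$. By Lemmas 4 and 6,
$$k\ge cst\ge\frac{cnr}{400s}=\Omega\!\left(\frac{n\log\log M}{\log M}\right).\qquad\square$$

## 5 Discussion

Restricting integrality to the odd elements is correct, and less than one binary variable per element is enough. However, no polynomial-size model that is exact for all non-negative contact energies can improve on the direction encoding by more than a factor of $O(\log n/\log\log n)$.

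Our construction is not intended to be practical, and it does not improve the running time of [11]. Our lower bound concerns arbitrary non-negative contact energies. It says nothing about a model built for one string and one objective. We do not know whether it still holds for a model, depending only on $n$, that need only be exact for the $2^n$ HP objectives. The correct order on the cubic lattice is also open.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif, "Extension Complexity of the Correlation Polytope", *Operations Research Letters* (2019) Vol. 47.

[2] R. Babbush, A. Perdomo-Ortiz, B. O'Gorman, W. Macready and A. Aspuru-Guzik, "Construction of Energy Functions for Lattice Heteropolymer Models", arXiv:1211.3422.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An Information Statistics Approach to Data Stream and Communication Complexity", *Journal of Computer and System Sciences* (2004) Vol. 68.

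[4] W. Beckner, "Inequalities in Fourier Analysis", *Annals of Mathematics* (1975) Vol. 102:159-182.

[5] R. Carr, W. E. Hart and A. Newman, "Bounding A Protein's Free Energy In Lattice Models Via Linear Programming", manuscript (2004).

[6] A. Cevallos, S. Weltge and R. Zenklusen, "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting", *Proceedings of SODA* (2018).

[7] F. Chang, Z. Li, G. Wang and M. Wang, "Fourier Level Inequalities on the Discrete Cube via Complex Hypercontractivity and Riesz Transforms", arXiv:2611.08289.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley (2006).

[9] K. A. Dill, "Theory for the Folding and Stability of Globular Proteins", *Biochemistry* (1985) Vol. 24:1501.

[10] H. Fawzi, "On Polyhedral Approximations of the Positive Semidefinite Cone", arXiv:1811.09649.

[11] B. Fu and W. Wang, "Geometric Separators and Their Applications to Protein Folding in the HP-Model", *SIAM Journal on Computing* (2007) Vol. 37.

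[12] R. Hildebrand, R. Weismantel and R. Zenklusen, "Extension Complexity Lower Bounds for Mixed-Integer Extended Formulations", *Proceedings of SODA* (2017).

[13] R. J. Lipton and R. E. Tarjan, "A Separator Theorem for Planar Graphs", *SIAM Journal on Applied Mathematics* (1979) Vol. 36:177-189.

[14] M. Lubin, J. P. Vielma and I. Zadik, "Mixed-Integer Convex Representability", *Mathematics of Operations Research* (2022) Vol. 47.

[15] R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral Characterization of Discrete Dynamic Programming", *Operations Research* (1990) Vol. 38:127-138.

[16] J. Schade, M. Sinha and S. Weltge, "Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack", arXiv:2308.16711.

[17] M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs", *Journal of Computer and System Sciences* (1991) Vol. 43:441-466.

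## 6 Appendix

**Proof of Lemma 2:** In a play, each block is settled exactly once. The points used by a move lie in $U$, and its children receive disjoint subsets of $U$ that avoid these points. So all settled positions are distinct.

Two consecutive blocks stay in the same run until one of them is settled. That move places the two elements at their junction on adjacent points, and all descendants inherit this placement. Thus the play gives a folding. Every recorded pair is a contact of this folding, and only the move that settles its later end can record it.

Conversely, fix a folding. Suppose that $p$ agrees with it and that it places the blocks of $I$ in $U$, as is true initially. Define a graph on $I$ by joining two blocks if they occupy points that are either

- adjacent in the lattice, or
- consecutive along the snake among the points occupied by $I$.

This graph is a minor of the grid: contract each block to a vertex, and each intervening stretch of the snake to an edge. By the planar separator theorem [13], $I$ has a partition $J,I_1,I_2$ with $|J|\le\sqrt{8q}$, with $|I_1|,|I_2|\le2q/3$, and with no edge between $I_1$ and $I_2$.

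Place $J$ and its neighbors as in the folding. No remaining piece of the snake meets both $I_1$ and $I_2$, so we can color the pieces so that $I_c$ lies in $U_c$. Each run of $I\setminus J$ lies in a single $I_c$. This is therefore a legal move, and we continue at its children. Blocks in contact are never sent to different children, so all contacts between 1's are recorded. □

**Proof of Lemma 3:** Consider the states of a play with $q_0(3/2)^j<q\le q_0(3/2)^{j+1}$. None is an ancestor of another, so their sets of blocks are disjoint. Hence there are at most $N(2/3)^j/q_0$ of them. By (3), the codes at the large states have total length at most
$$\sum_{j\ge0}O\!\left(\frac{N(L+\log q_0+j)}{\sqrt{q_0}\,(3/2)^{j/2}}\right)=O(nL/\lambda).$$
Let $k$ be this bound.

Given $z\in\{0,1\}^k$, visit the large states in depth-first order and read their moves from $z$. If decoding fails, let LP$(z)$ be an infeasible system. Otherwise, below each small state that is reached, build the tree of all legal moves and all their children. The sum of $b(q)$ along a branch of this tree is $O(\sqrt{q_0}(L+\log q_0))=O(\lambda)$. So the whole tree has $n^{O(1)}2^{O(\lambda)}$ nodes.

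We write this dynamic program as a linear program, as in [15]. There is a variable $\phi_\mu\ge0$ for each move $\mu$ in the tree. At each state, the variables of its moves sum to the variable of its parent move, or to 1 at the root. Let $x^\mu$ and $h^\mu$ indicate the positions settled and the contacts recorded by $\mu$. We complete LP$(z)$ with
$$x=\sum_\mu\phi_\mu x^\mu,\qquad 0\le h\le\sum_\mu\phi_\mu h^\mu .$$

Given a solution, choose moves from the root downward with probabilities proportional to $\phi$. This gives a random play that uses $\mu$ with probability $\phi_\mu$. By Lemma 2, and because marks may be deleted, $(x,h)\in P(S)$. Lemma 2 also shows that every vertex of $P(S)$ is feasible for some $z$.

It remains to merge the systems LP$(z)$. Pad them to common dimensions, keeping $x$ and $h$ in fixed columns. All variables lie in $[0,1]$, and all coefficients and right-hand sides lie in $\{0,\pm1\}$. These numbers can be computed from $z$ in time $(n2^\lambda)^{O(1)}$. Each is therefore a difference of two output bits of a circuit of AND and NOT gates that can be built in time $(n2^\lambda)^{O(1)}$.

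For $\alpha\in\{0,1\}$ and $\beta\in[0,1]$, the standard inequalities
$$0\le\gamma\le\alpha,\qquad\alpha+\beta-1\le\gamma\le\beta$$
force $\gamma=\alpha\beta$. We use them for every AND gate (compare [17]) and for every product of an output bit with a variable. A NOT gate is a linear equation. For each binary $z$, the resulting system is equivalent to LP$(z)$. So only $z$ needs to be integer. □

**Proof of Lemma 4:** Suppose the lemma is false. Then for arbitrarily small $c$ there is a formulation with $s\ge1/c$, size $M\le e^{cs}$, and $k<cst$. Let $\delta=\sqrt c$. All limits below are taken as $c\to0$.

Let $a=(a_1,\dots,a_t)$ be uniform in $(\{\pm1\}^s)^t$. Since $(a_1a_1^T,\dots,a_ta_t^T)$ is a vertex, it equals $\pi(\xi_a)$ for some $\xi_a\in Q$ with $z_a=\zeta(\xi_a)\in\mathbb Z^k$.

*Step 1: Integer conditional means.* We claim that there is a random vector $Z\in\mathbb Z^k$, taking at most $2^k$ values, such that $\mathbb E[z_a\mid Z]=Z$.

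Consider the joint distributions of $(a,Z)$ that satisfy this equation and have $Z$ in the finite set $\mathbb Z^k\cap\operatorname{conv}\{z_a\}$. They form a compact set, which contains the choice $Z=z_a$. Take one that minimizes $\mathbb E|Z|^2$. Suppose that two distinct values of $Z$ agree modulo 2. Using independent coins, move equal probability from each to their midpoint. This preserves the equation and decreases $\mathbb E|Z|^2$, a contradiction. The claim follows.

*Step 2: Duality.* Let $\tau=(i,b)$ be uniform in $\{1,\dots,t\}\times\{\pm1\}^s$ and independent of $(a,Z)$. Let $\pi_i$ be the $i$th component of $\pi$, and define
$$F_\tau(\xi)=b^T\pi_i(\xi)\,b/s,\qquad g=\langle a_i,b\rangle/\sqrt s .$$
Then $F_\tau(\xi_a)=g^2$, $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$.

For each value $z$ of $Z$, the polyhedron $\{\xi\in Q:\zeta(\xi)=z\}$ contains $\mathbb E[\xi_a\mid Z=z]$, and $F_\tau\ge0$ on it. LP duality gives a linear function $\ell_{z,\tau}$ on $\mathbb R^k$ such that
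$$F_\tau(\xi)\ge\ell_{z,\tau}(\zeta(\xi)-z)\qquad\forall\xi\in Q.\tag{4}$$
Let $\Lambda=\ell_{Z,\tau}(z_a-Z)$. Then $\Lambda\le g^2$ and $\mathbb E\Lambda=0$, so $\mathbb E|\Lambda|\le2$.

*Step 3: A short message.* Define a seminorm on $\mathbb R^k$ by $\|u\|_z=\mathbb E_\tau|\ell_{z,\tau}(u)|$. Let $\nu=\lfloor\|z_a-Z\|_Z\rfloor$. This non-negative integer has mean at most 2, so its entropy is at most 2. (We use natural logarithms and standard facts from [8].)

By the usual volume argument, the ball of radius $\nu+1$ can be partitioned into at most $(1+80(\nu+1))^k$ cells of diameter at most $1/20$. Let $W$ consist of $Z$, $\nu$ and the cell containing $z_a-Z$. By concavity,
$$H(W)\le k\ln2+2+k\ln241\le7k+2 .$$
Let $\bar\Lambda=\mathbb E[\Lambda\mid W,\tau]$. Then
$$\mathbb E|\Lambda-\bar\Lambda|=\mathbb E\,\big\|z_a-\mathbb E[z_a\mid W]\big\|_Z\le1/20.\tag{5}$$

Let $\psi_1,\dots,\psi_M\ge0$ be the slacks of the inequalities of $Q$ at $\xi_a$. Let $\psi_0=1$ and $\bar\psi_j=\mathbb E[\psi_j\mid W]$. Let $D$ be $2^s$ times the conditional probability, given $(W,i)$, of the observed value of $a_i$. Let $G$ be the event that $D\le e^{\delta s}$ and $\psi_j\le e^{\delta s}\bar\psi_j$ for all $j$. Note that $G$ does not depend on $b$.

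The vectors $a_1,\dots,a_t$ are independent, so
$$\mathbb E\ln D=\frac1t\sum_iI(a_i;W)\le H(W)/t.$$
Also $\mathbb E[1/D]\le1$, so $\mathbb E\max(\ln D,0)\le7k/t+3$. By Markov's inequality,
$$1-\Pr[G]\le\frac{7k/t+3}{\delta s}+Me^{-\delta s}\to0 .$$

*Step 4: A Fourier estimate.* Let $T_\eta$ multiply the degree-$d$ Fourier coefficients of a function on $\{\pm1\}^s$ by $\eta^d$. Beckner's inequality [4] states that $\|T_\eta f\|_{p/(p-1)}\le\|f\|_p$ whenever $1<p\le2$ and $\eta^2=-(p-1)$. The norms are taken under the uniform measure.

Let $\theta=2/\sqrt s$, $\eta=\sqrt{-1}\,\tan\theta$ and $p=1+\tan^2\theta$. Then
$$e^{\sqrt{-1}\,\theta\langle\alpha,b\rangle}=\cos^s\theta\,\prod_{j=1}^s(1+\eta\alpha_jb_j),$$
and the product is the kernel of $T_\eta$. Suppose $f,f'\ge0$ have means at most 1 and are bounded by $K,K'\ge1$, respectively. Then $\|f\|_p\le K^{\sin^2\theta}\le K^{4/s}$, and similarly for $f'$. Also $\cos^s\theta\le e^{-2}$. The inequalities of Hölder and Beckner give, for independent uniform $\alpha$ and $b$,
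$$\big|\mathbb E\,f(\alpha)f'(b)\cos(\theta\langle\alpha,b\rangle)\big|\le e^{-2}(KK')^{4/s}.\tag{6}$$

Let $\beta=e^{-2+12\delta}$. Let $\mathcal R$ be the event, determined by $(W,\tau)$, that
$$\big|\mathbb E[1_G\,\psi_j\cos2g\mid W,\tau]\big|\le\beta\bar\psi_j\qquad\text{for }j=0,\dots,M.\tag{7}$$
Fix $W,i,j$. If $\bar\psi_j=0$, then (7) is trivial. Otherwise let
$$f(\alpha)=2^s\,\mathbb E[1_G\,\psi_j\,1_{a_i=\alpha}\mid W,i]\,/\,\bar\psi_j .$$
This function has mean at most 1 and is bounded by $e^{2\delta s}$.

The vectors $b$ for which the conditional expectation in (7) exceeds $\beta\bar\psi_j$ have density less than $e^{-\delta s}$. Otherwise their normalized indicator $f'$ would violate (6). The same holds for the other sign. Hence $\Pr[\mathcal R]\ge1-2(M+1)e^{-\delta s}\to1$.

*Step 5: A violating point.* Let $\kappa=2e^{-2}$, so that $\beta<\kappa$ for small $c$. Define
$$\omega=1_{\mathcal R}\,(\kappa+1_G\cos2g),\qquad\rho=\mathbb E[\omega\mid W,\tau].$$
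On $\mathcal R$, inequality (7) gives $0<\rho\le\kappa+\beta$ and $\mathbb E[\omega\psi_j\mid W,\tau]\ge0$ for all $j$. So $\mathbb E[\omega\xi_a\mid W,\tau]/\rho$ is an affine combination of points of $Q$ with all slacks non-negative. It therefore lies in $Q$.

Substitute this point in (4), multiply by $\rho$, and average. Using $|\omega|\le2$ and (5), we obtain
$$\mathbb E[\omega g^2]\ge\mathbb E[\omega\Lambda]\ge\mathbb E[\rho\bar\Lambda]-1/10.\tag{8}$$

By the central limit theorem and the bound on $\mathbb Eg^4$, we have $\mathbb E\cos2g\to e^{-2}$ and $\mathbb E[g^2\cos2g]\to-3e^{-2}$. Since $\Pr[G\cap\mathcal R]\to1$, it follows that
$$\mathbb E[\omega g^2]\to-e^{-2},\qquad\mathbb E\rho\to\kappa+e^{-2}.$$
Thus $\Delta=\kappa+\beta-\rho$ lies in $[0,1]$ and satisfies $\mathbb E\Delta\to0$. Since $\mathbb E\bar\Lambda=0$ and $\Lambda\le g^2$,
$$\mathbb E[\rho\bar\Lambda]=-\mathbb E[\Delta\Lambda]\ge-\mathbb E[\Delta g^2]\ge-\sqrt{3\,\mathbb E\Delta}\to0 .$$
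Now (8) gives $e^{-2}\le1/10$, which is false. □

**Proof of Lemma 5:** A present rung at step $X$ supplies a common neighbor of $A_X$ and $B_X$ with index $X-1$. A present rung at step $X+1$ supplies one with index $X+1$. Different rungs supply different neighbors. Two lattice points have at most two common neighbors, which proves (a).

In (b), it follows that for $1\le X\le m-1$ the points $A_X,B_X$ are opposite corners of a unit square. Its other corners have indices $X-1$ and $X+1$. We show by induction that $A_X=(X,Y)$ and $B_X=(X,Y+2)$, where $Y=\sigma(X)$, and that the corner of index $X+1$ is $(X+1,Y+1)$. An isometry arranges this for $X=1$.

Let $X\le m-2$ and suppose $\varepsilon_{X+1}=+1$. Then $A_{X+1}=(X+1,Y+1)$. The next square shares the edge $B_XA_{X+1}$ with the current one. The two squares differ, because only the next one contains $B_{X+1}$. So $B_{X+1}=(X+1,Y+3)$, and the corner of index $X+2$ is $(X+2,Y+2)$. The case $\varepsilon_{X+1}=-1$ is the mirror image. □

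**Proof of Lemma 6:** We construct a family of foldings, and then a face that contains it.

*The shapes.* Let $R=2^r$. Define the sign words $\mathsf Z=(+-)^{2R}$ and $\mathsf P=(++--)$. For $u\in\{\pm1\}^s$, let
$$\varepsilon(u)=(+-)\ \mathsf P\,\mathsf Z\,\mathsf Z\,\mathsf P\ (u_1,-u_1)\cdots(u_s,-u_s)\ \mathsf Z\,\mathsf P\ (+-).$$
This word has length $m=12R+2s+16$. The steps that depend on $u$, numbered $8R+11$ to $m-4R-6$, are *data steps*. The other steps have *prescribed* signs.

For $0\le X\le m$, let $\sigma_u(X)$ be the sum of the first $X$ signs. For other integers $X$, let $\sigma_u(X)=X\bmod2$. All values lie in $\{-1,0,1,2\}$.

*The foldings.* We stack $t$ groups of $3s/r+2$ tracks. From bottom to top, each group follows the pattern fixed, fixed, sliding, fixed, fixed, sliding, and so on, ending with two fixed tracks. Each group chooses a vector $u$. Each sliding track chooses a *shift* $d\in\{0,\dots,R-1\}$, and fixed tracks have shift 0.

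Track $l$ follows the graph $Y=Y_l+\sigma_u(X)$ across the strip $0\le X\le m$. Here $Y_1=0$, and $Y_{l+1}-Y_l$ is 2 within a group and 4 between groups. These graphs are disjoint.

The string starts at the origin and traverses the tracks in order, alternately rightward and leftward. Let $o_l$ be the shift of track $l$ if it runs rightward, and minus its shift otherwise. After leaving the strip, the string follows track $l$ for $2(R+o_{l+1}-o_l)>0$ further columns. It then takes a V-shaped path of $Y_{l+1}-Y_l$ steps, pointing away from the strip, and returns along track $l+1$. The interior of this turn lies beyond the ends of the two tracks, in rows strictly between $Y_l$ and $Y_{l+1}$. So the walk is self-avoiding. The last track continues until the string ends. The string is long enough because
$$t(3s/r+2)(m+4R+4)\le200ts^2/r.$$

Track $l$ enters the strip at element $n_l+4o_l$, where $n_1=1$ and $n_{l+1}=n_l+m+4R+Y_{l+1}-Y_l$. If we call this track $B$, we write $B_X$ for element $n_l+X$ when it runs rightward, and for $n_l+m-X$ when it runs leftward. With shift $d$, column $X$ then holds $B_{X+4d}$. We use these names for $0\le X\le m$ on fixed tracks and for $0\le X\le m+4R-4$ on sliding tracks. All named elements are distinct.

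When we speak of rungs between two tracks, the lower track plays the role of $A$ in Lemma 5. A rung *with shift $d$* uses $B_{X+4d}$ in place of the element $B_X$ of the sliding track.

*The face.* We repeatedly take an inequality that is valid for all remaining vertices of $K_n$ and make it tight. Each time, the remaining vertices span a face. For each vertex, fix a folding in which its marked pairs are contacts. The foldings above, with all their contacts marked, satisfy every equation that we impose.

(i) Call two neighboring fixed tracks of a group a *band*. For each band, go through the steps $1,\dots,m$ in order. At a prescribed step, require the rung of the prescribed sign to be marked. At a data step, the two rung variables sum to at most 1 by Lemma 5(a), and we require equality. By Lemma 5(b), each band now has coordinates of its own in which index $X$ lies in column $X$, for $1\le X\le m-1$.

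(ii) Let $B$ be a sliding track and let $A$ be the track just below it. Use the coordinates of the band containing $A$. The path $A$ goes straight at $A_3$ and at $A_{m-3}$, so each of these has three neighbors occupied by the band. Their fourth neighbors lie in columns 2 and $m-2$, respectively.

Hence at most one of the pairs $\{A_3,B_{2+4d}\}$ is marked, and at most one of the pairs $\{A_{m-3},B_{m-2+4d'}\}$, where $0\le d,d'<R$. Require one of each to be marked. Now $d$ and $d'$ are linear functions of $y$.

The substring between these two elements of $B$ has $m-4+4(d'-d)$ steps, and it must advance $m-4$ columns. So $d'\ge d$ is valid, and we require $d'=d$. Every step of the substring must now advance one column. In particular,
$$B_{X+4d}\text{ lies in column }X\qquad\text{for }4\le X\le m-4.\tag{9}$$

(iii) Consider a step $X$ with $4R<X\le m-4R$. By (9), the ends of a rung between $A$ and $B$ at this step are at least three columns apart unless its shift is $d$. So only rungs with shift $d$ can be present.

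Go through these steps in order. At a prescribed step, sum the rung variables of the prescribed sign over all shifts. At a data step, sum over both signs and all shifts. Each sum is at most 1, using Lemma 5(a) at the data steps, and we require equality. Lemma 5(b) now applies to $(A_X)$ and $(B_{X+4d})$ on the indices $4R,\dots,m-4R$.

(iv) Repeat (ii) and (iii) for $B$ and the track just above it. The only change is that the fourth neighbors lie in columns 4 and $m-4$, so the pairs use $B_{4+4d}$ and $B_{m-4+4d'}$. Call the resulting shift $d^*$.

We claim that $d=d^*$. Let $X_0=8R+7$. By the prescribed signs and Lemma 5(b), the string goes straight at $B_{X_0+4d}$ and turns at $B_{X+4d}$ for $4R+2\le X<X_0$. The same holds for $d^*$. If $d<d^*$, then taking $X=X_0-4(d^*-d)$ shows that the string both turns and goes straight at $B_{X_0+4d}$. The case $d>d^*$ is symmetric. So each sliding track has a single shift.

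*The projection.* By Lemma 5(b), the signs of the data rungs between two neighboring tracks are determined by the turns of either track, together with the prescribed sign at step $8R+10$. So all neighboring pairs in a group have the same data signs. Let $u_j$ be their common sign at step $8R+9+2j$.

Identify $\{0,\dots,R-1\}$ with $\{\pm1\}^r$, and concatenate the $s/r$ shifts of the group into $v\in\{\pm1\}^s$. Consider the rung of sign $\epsilon$ and shift $d$ at step $8R+9+2j$, between a sliding track and the track below it. Its variable is 1 exactly when $u_j=\epsilon$ and the sliding track has shift $d$. Thus every entry of $uv^T$ is a fixed linear function of $y$ on the remaining vertices.

Our foldings realize all choices of $(u,v)$, independently in the $t$ groups. Finally, make the valid inequalities $u_jv_j\le1$ tight. This leaves exactly the choices with $u=v$, so the image of the face is $\mathrm{CUT}_s^t$. □
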